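\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tW}{\tilde{W}}
\DeclareMathOperator{\Tr}{Tr}

\title{Short Proofs of Stability and Generalization for Quadratic GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Jiao and Tse introduced a Generative Adversarial Network (GAN) whose generator and discriminator share a parameter, and proved that gradient training of this GAN solves PCA in a globally asymptotically stable way. We give a simpler proof of that theorem, and of their statistical guarantee for the same model.
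\begin{itemize}
\item Optimization: the original proof uses a Lyapunov function with five terms, a chain of polynomial inequalities, and two theorems from dynamical systems. We show that three of the terms suffice once one weight is changed. Descent is then an algebraic identity, and convergence follows by elementary calculus. No eigengap is assumed.
\item Generalization: we derive the oracle inequality for the Quadratic GAN from one linear regression and one matrix identity. The argument lowers the prefactor of the approximation error from $2$ to $\sqrt2$, which matches their lower bound for this estimator.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

A GAN with a linear generator and a quadratic discriminator is a basic test case for the theory of adversarial training. Feizi, Farnia, Ginart and Tse~\cite{feizi} introduced this \emph{Quadratic GAN} and showed that its optimal generator is the PCA of the sample covariance. They also showed that alternating gradient descent can fail when the generator has low rank. Zhu, Jiao and Tse~\cite{zjt} restored convergence in rank one by parameter sharing. In addition, they analyzed the estimator on non-Gaussian data through a general principle, projection under admissible distance.

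No single result in~\cite{zjt} is designated as the main one. Our primary target is its Theorem~13, the global stability theorem announced at the end of its abstract. We know of no earlier proof of it other than the original. We also treat the general principle of that paper (Theorem~1) and the guarantee for the Quadratic GAN (Theorem~6). Its other theorems are not revisited.

\subsection{Main contributions}

\begin{itemize}
\item \textbf{Optimization}: we prove \cite[Theorem 13]{zjt} under the hypotheses of its original proof, including the constraint at the boundary and a repeated top eigenvalue. Along the way we establish existence for all time and identify the limit. Table~\ref{tab:compare} compares the two arguments.
\item \textbf{Generalization}: we prove \cite[Theorem 6]{zjt} without the closed form of the Wasserstein distance between Gaussians and without integral representations of matrix functions. The best prefactor for this estimator was placed between $\sqrt2$ and $2$ in~\cite{zjt}, and our proof gives $\sqrt2$. For \cite[Theorem 1]{zjt}, whose proof was already elementary, we only condense the known argument.
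\end{itemize}
None of our proofs invokes a result of~\cite{zjt}.

\begin{table}[htb]
\centering
\caption{The two proofs of global stability.}
\label{tab:compare}
\begin{tabular}{l|l|l}
\toprule
 & Proof in~\cite{zjt} & This paper\\
\midrule
Lyapunov function & five terms & three of those terms\\
Its derivative involves & $v^TKv$ and $v^TK^2v$ & $v^TKv$\\
Sign of the derivative & chain of polynomial inequalities & one identity\\
Convergence & LaSalle~\cite{lasalle}, Bhat--Bernstein~\cite{bhat} & one-variable calculus\\
\bottomrule
\end{tabular}
\end{table}

\medskip
\noindent{\bf Organization of paper.}
Section~\ref{sec:opt} presents the stability theorem and the lemma behind it, and Section~\ref{sec:gen} presents the statistical results. Appendix~\ref{app:def} fixes terminology, and Appendix~\ref{app:proofs} contains the proofs.

\medskip
\noindent{\bf Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $A\geq0$ when $A$ is symmetric positive semidefinite. A dot denotes a time derivative. The vector $Z$ is standard normal, and $\bbP_g$ is the law of $g(Z)$. The data distribution is $\bbP_X$, and $\hat\bbP_X^n$ is the empirical distribution of $n$ samples from it. The metric $W_2(\bbP,\bbQ)$ is the infimum of $(\bbE\|X-Y\|^2)^{1/2}$ over couplings of $X\sim\bbP$ and $Y\sim\bbQ$.

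\section{Optimization of GANs}\label{sec:opt}

\subsection{The Parameter Sharing GAN}

Let $K\geq0$ be a $d\times d$ covariance matrix with largest eigenvalue $\lambda_1>0$, and let $\Pi$ be the orthogonal projection onto the eigenspace of $\lambda_1$. In the Parameter Sharing GAN, the generator covariance $U=bvv^T$ and the discriminator $A=\lambda vv^T$ use the same unit vector $v$. The objective is
\begin{align}
f(v,b,\lambda)=\Tr\big((I-A)K+(I-A^\dagger)U\big)=\Tr(K)-\lambda x+b-\frac b\lambda,
\qquad x=v^TKv,
\end{align}
where $A^\dagger$ is the pseudoinverse. Note that $0\leq x\leq\lambda_1$.

As in~\cite{zjt}, alternating gradient descent means the continuous-time flow that descends in $(v,b)$ and ascends in $\lambda$, subject to $\|v\|=1$ and $b\geq0$:
\begin{align}\label{eq:flow}
\dot v=2\lambda(Kv-xv),\qquad
\dot b=\begin{cases}1/\lambda-1,&b>0,\\ \max(1/\lambda-1,\,0),&b=0,\end{cases}\qquad
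\dot\lambda=\frac{b}{\lambda^2}-x.
\end{align}
We study it on the state space
\begin{align}
\cD=\{(v,b,\lambda):\ \|v\|=1,\ \Pi v\neq0,\ b\geq0,\ \lambda>0\}.
\end{align}

\begin{theorem}[Global asymptotic stability; {\cite[Theorem 13]{zjt}}]\label{thm:stability}
For every unit vector $u$ with $Ku=\lambda_1u$, the point $(u,\lambda_1,1)$ is a locally stable equilibrium of~\eqref{eq:flow}. Every solution starting in $\cD$ extends to all $t\geq0$ and satisfies
\begin{align}
\lim_{t\to\infty}\big(v(t),b(t),\lambda(t)\big)=(u,\lambda_1,1),
\qquad\text{where } u=\frac{\Pi v(0)}{\|\Pi v(0)\|}.
\end{align}
In particular, $U(t)$ converges to the $1$-PCA solution $\lambda_1uu^T$.
\end{theorem}

\begin{remark}
The conditions $\lambda_1>0$, $\lambda(0)>0$ and $\Pi v(0)\neq0$ are also imposed in the proof in~\cite{zjt}, and each is needed. If $K=0$, every point $(v,0,\lambda)$ with $\lambda\geq1$ is an equilibrium. At $\lambda=0$ the vector field is undefined. If $\Pi v(0)=0$, then $\Pi v(t)=0$ for all $t$.
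\end{remark}

\subsection{A three-term Lyapunov function}

The theorem rests on the following inequality.

\begin{lemma}\label{lem:descent}
Consider a solution of~\eqref{eq:flow}, and a unit vector $u$ with $Ku=\lambda_1u$ and $u^Tv(0)>0$. Then $u^Tv$ is non-decreasing, and
\begin{align}\label{eq:V}
V=(b-\lambda_1)^2+(\lambda-1)^2-\ln(u^Tv)
\end{align}
satisfies, for almost every $t$,
\begin{align}\label{eq:descent}
\frac12\dot V\leq-(\lambda_1-x)-\frac{\lambda_1}{\lambda}(\lambda-1)^2\leq0.
\end{align}
\end{lemma}

Appendices~\ref{pf:descent} and~\ref{pf:stability} prove the lemma and the theorem.

\begin{remark}
All three terms of $V$ come from~\cite{zjt}, where the Lyapunov function is
\[
\Big(\frac18+\lambda_1^2\Big)\ln\frac1{|u^Tv|}+\frac{(b-\lambda_1)^2}2+\frac{(\lambda-1)^2}2
+\frac18\Big(\frac1\lambda-1\Big)^2+\frac18\Big(\frac b{\lambda^2}-x\Big)^2.
\]
The last two terms keep $\lambda$ away from zero and supply dissipation in $b$, but they cause most of the computation. We delete them and give the logarithm the weight $1/2$, for which the terms $\lambda x$ in the derivative cancel. Positivity of $\lambda$ and convergence of $b$ are then read directly from~\eqref{eq:flow}.
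\end{remark}

\begin{remark}
The choice of weight has a classical explanation, which the proof does not use. Let $v_1=u,v_2,\dots,v_d$ be orthonormal eigenvectors of $K$ with eigenvalues $\lambda_i$, and put $p_i=(v_i^Tv)^2$. Then $f$ is affine in $(p,b)$ and concave in $\lambda$. The equation for $v$ is a time change of Oja's flow~\cite{oja}. It becomes the replicator equation $\dot p_i=4\lambda p_i(\lambda_i-x)$, whose standard Lyapunov function is the relative entropy $-\ln p_1$~\cite{hofbauer}. Thus $V$ is the squared distance to the saddle point used by Arrow, Hurwicz and Uzawa~\cite{ahu}, with relative entropy on the simplex. The bound in~\eqref{eq:descent} equals $f(u,\lambda_1,\lambda)-f(v,b,1)$, as in their method. See~\cite{cherukuri} for projected flows and~\cite{apidopoulos} for versions with Bregman divergences. The result of~\cite{ahu} was applied to the full-rank Quadratic GAN in~\cite{feizi}.
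\end{remark}

\section{Generalization of GANs}\label{sec:gen}

\subsection{Projection under admissible distance}

Let $L$ be a pseudometric, let $\cG$ be a generator family, and put $OPT=\inf_{g\in\cG}L(\bbP_g,\bbP_X)$. We keep the convention of~\cite{zjt} that minima over generators are attained. Admissibility is recalled in Definition~\ref{def:admissible}.

\begin{theorem}[{\cite[Theorem 1]{zjt}}]\label{thm:admissible}
Let $L'$ be admissible for $(L,\cG)$ with parameter $(c_1,c_2,L'')$. If $\tilde g$ minimizes $L'(\bbP_g,\hat\bbP_X^n)$ over $\cG$, then
\begin{align}
L(\bbP_{\tilde g},\bbP_X)\leq(1+2c_1)OPT+c_2+2c_1L''(\bbP_X,\hat\bbP_X^n).
\end{align}
If $\tilde g$ minimizes $L'(\bbP_g,\bbP_X)$ instead, the bound holds without the last term.
\end{theorem}

The proof in Appendix~\ref{pf:admissible} is the minimum distance argument of Yatracos~\cite{yatracos}, as adapted in~\cite{zjt}. We claim no new idea for it.

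\subsection{The exact prefactor for the Quadratic GAN}

For distributions with finite second moments, let $\tW_2(\bbP,\bbQ)$ be the $W_2$ distance between the two Gaussians with the means and covariances of $\bbP$ and $\bbQ$. Let $\cG_r$ be the family of affine maps from $\bbR^r$ to $\bbR^d$. Write $\mu,\Sigma$ for the mean and covariance of $\bbP_X$, and $\hat\mu,\hat\Sigma$ for those of $\hat\bbP_X^n$. Let $\Sigma_r$ be the $r$-PCA of $\Sigma$.

\begin{theorem}\label{thm:quadratic}
The distance $\tW_2$ is admissible for $(W_2,\cG_d)$ with parameter $(1,0,\tW_2)$. If $\tilde g$ minimizes $\tW_2(\bbP_g,\hat\bbP_X^n)$ over $\cG_r$, then
\begin{align}\label{eq:oracle}
W_2(\bbP_{\tilde g},\bbP_X)\leq\|\Sigma^{1/2}-\Sigma_r^{1/2}\|_F+\sqrt2\inf_{g\in\cG_d}W_2(\bbP_g,\bbP_X)+2\tW_2(\hat\bbP_X^n,\bbP_X).
\end{align}
Moreover,
\begin{align}\label{eq:stochastic}
\tW_2(\hat\bbP_X^n,\bbP_X)\leq\|\mu-\hat\mu\|+
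\begin{cases}
\sqrt{d}\,\|\Sigma-\hat\Sigma\|^{1/2}&\text{always},\\
\sqrt{d/B}\,\|\Sigma-\hat\Sigma\|&\text{if }\Sigma\geq BI\text{ for a constant }B>0.
\end{cases}
\end{align}
\end{theorem}

\begin{remark}
With $2$ in place of $\sqrt2$, this is \cite[Theorem 6]{zjt} together with its footnote. By \cite[Theorem 8]{zjt}, no prefactor below $\sqrt2$ is valid for this estimator, even with $r=d$ and infinitely many samples. Hence $\sqrt2$ is exact.
\end{remark}

\begin{remark}
The inequality $\tW_2\leq W_2$ is due to Gelbrich~\cite{gelbrich}. The view of the $W_2$-GAN as linear regression under the best coupling is from~\cite{feizi}, and the lower bound in~\cite{zjt} uses its scalar form. Wang and Wei~\cite{wang} show that, for a non-Gaussian distribution, the Gaussian with matching moments is not the nearest one in $W_2$. Inequality~\eqref{eq:sqrt2} below says that it is at most $\sqrt2$ times as far, in every dimension.
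\end{remark}

Appendix~\ref{pf:quadratic} contains the proof.

\appendix

\section{Definition of Terms}\label{app:def}

\begin{definition}[Solution]
A solution of~\eqref{eq:flow} is a locally absolutely continuous path $z=(v,b,\lambda):[0,T)\to\cD$ that satisfies the equations for almost every $t$.
\end{definition}

The equations for $v$ and $\lambda$ have continuous right-hand sides, so these two components are $C^1$. A solution exists for a short time from each point of $\cD$:
\begin{itemize}
\item If $b=0$ and $\lambda>1$, hold $b$ at zero and solve the smooth equations for $v$ and $\lambda$.
\item Otherwise, solve the smooth system with $\dot b=1/\lambda-1$. When it starts at $b=0$, it enters $b>0$ at once: either $\lambda<1$ and $\dot b>0$, or $\lambda=1$, $\dot b=0$ and $\ddot b=x\geq\lambda_1\|\Pi v\|^2>0$.
\end{itemize}
If $T<\infty$ and a solution stays in a compact subset of $\cD$, then its velocity is bounded. It therefore has a limit in $\cD$ at time $T$, from which it can be continued. Our statements hold for every solution, so uniqueness is not needed.

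\begin{definition}[Local stability]
An equilibrium $z^*$ is locally stable if $\sup_{t}\|z(t)-z^*\|\to0$ as $z(0)\to z^*$.
\end{definition}

\begin{definition}[Admissible distance~\cite{zjt}]\label{def:admissible}
Let $c_1\geq0$. A function $L'$ is admissible for $(L,\cG)$ with parameter $(c_1,c_2,L'')$ if, for all $g,g'\in\cG$ and all distributions $\bbP,\bbQ$,
\begin{gather}
L(\bbP_g,\bbP_{g'})\leq c_1\big(L'(\bbP_g,\bbP_{g'})-L'(\bbP_{g'},\bbP_{g'})\big)+c_2,\label{eq:resolution}\\
|L'(\bbP_g,\bbP)-L'(\bbP_g,\bbQ)|\leq L''(\bbP,\bbQ)\leq L(\bbP,\bbQ).\label{eq:robust}
\end{gather}
\end{definition}

\section{Proof of Lemmas and Theorems}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:descent}}\label{pf:descent}

Since $\Pi K=\lambda_1\Pi$, we have
\begin{align}\label{eq:top}
\frac{d}{dt}\Pi v=2\lambda(\lambda_1-x)\,\Pi v.
\end{align}
Hence $u^Tv=u^T\Pi v$ stays positive, with logarithmic derivative $2\lambda(\lambda_1-x)\geq0$. The constraint at $b=0$ can only increase $\dot b$, and there $b-\lambda_1<0$. So, whether or not the constraint is active,
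\begin{align*}
\frac12\dot V&\leq(b-\lambda_1)\Big(\frac1\lambda-1\Big)+(\lambda-1)\Big(\frac b{\lambda^2}-x\Big)-\lambda(\lambda_1-x)\\
&=-(\lambda_1-x)-\Big(\frac{\lambda_1}{\lambda}+\frac b{\lambda^2}\Big)(\lambda-1)^2.
\end{align*}
To check the identity, note that on both sides the coefficients of $x$, $b$ and $\lambda_1$ are $1$, $-(1-1/\lambda)^2$ and $1-\lambda-1/\lambda$. As $b\geq0$, inequality~\eqref{eq:descent} follows. \qed

\subsection{Proof of Theorem~\ref{thm:stability}}\label{pf:stability}

\noindent{\bf Stability.}
Let $z^*=(u,\lambda_1,1)$, which is an equilibrium by inspection, and suppose $u^Tv(0)>0$. Since $-\ln(u^Tv)\geq1-u^Tv=\frac12\|v-u\|^2$, Lemma~\ref{lem:descent} gives
\begin{align}\label{eq:sandwich}
\tfrac12\|z(t)-z^*\|^2\leq V(t)\leq V(0).
\end{align}
The right-hand side tends to zero as $z(0)\to z^*$, so $z^*$ is locally stable.

From now on, let $z(0)\in\cD$ be arbitrary and take $u=\Pi v(0)/\|\Pi v(0)\|$. Then $u^Tv(0)>0$, so $b$ and $\lambda$ are bounded by~\eqref{eq:sandwich}.

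\medskip
\noindent{\bf Existence for all time.}
From $\dot\lambda\geq-\lambda_1$ and $\dot b\geq1/\lambda-1$ we get
\begin{align}
\frac d{dt}(\ln\lambda+\lambda_1b)\geq-\lambda_1.
\end{align}
As $b$ is bounded, $\lambda$ stays away from zero on bounded time intervals. Also $\|\Pi v\|$ is non-decreasing by~\eqref{eq:top}. On each bounded interval the solution thus remains in a compact subset of $\cD$, so it extends to all $t\geq0$.

\medskip
\noindent{\bf Convergence.}
Since $V\geq0$ and $\lambda$ is bounded, integrating~\eqref{eq:descent} shows that the nonnegative function
\[
h=(\lambda_1-x)+(\lambda-1)^2
\]
is integrable on $[0,\infty)$. The derivatives $\dot v$ and $\frac d{dt}\lambda^3=3(b-x\lambda^2)$ are bounded, so $v$, $\lambda$ and $h$ are uniformly continuous. Therefore $h\to0$: otherwise $h$ would exceed some $\epsilon>0$ on infinitely many disjoint intervals of a fixed length (this is Barbalat's argument).

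Thus $\lambda\to1$ and $x\to\lambda_1$. The second limit forces $v-\Pi v\to0$. By~\eqref{eq:top}, $\Pi v$ is always a positive multiple of $u$, so $v\to u$.

Finally, the mean value theorem gives times $t_k\in(k,k+1)$ with $\dot\lambda(t_k)=\lambda(k+1)-\lambda(k)\to0$. Along these times $b=\lambda^2(\dot\lambda+x)\to\lambda_1$, so $V(t_k)\to0$. Since $V$ is non-increasing, $V(t)\to0$, and~\eqref{eq:sandwich} yields $z(t)\to z^*$. \qed

\subsection{Proof of Theorem~\ref{thm:admissible}}\label{pf:admissible}

Let $g^*$ attain $OPT$, and let $\bbQ$ be the distribution being projected. Put $\eta=OPT+L''(\bbP_X,\hat\bbP_X^n)$ in the empirical case and $\eta=OPT$ in the population case. By~\eqref{eq:robust}, the functions $g\mapsto L'(\bbP_g,\bbQ)$ and $g\mapsto L'(\bbP_g,\bbP_{g^*})$ differ by at most $\eta$. Since $\tilde g$ minimizes the first,
\[
L'(\bbP_{\tilde g},\bbP_{g^*})-L'(\bbP_{g^*},\bbP_{g^*})\leq2\eta.
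\]
Now~\eqref{eq:resolution} and the triangle inequality give $L(\bbP_{\tilde g},\bbP_X)\leq2c_1\eta+c_2+OPT$. \qed

\subsection{Proof of Theorem~\ref{thm:quadratic}}\label{pf:quadratic}

\subsubsection{An identity for matrix square roots}

The next bounds are classical cases of the inequalities of Powers--St{\o}rmer~\cite{powers} and van Hemmen--Ando~\cite{ando}. The eigenbasis argument of~\cite{powers} gives all three at once.

\begin{lemma}\label{lem:sqrt}
Let $S,T\geq0$ be $d\times d$ matrices, and put $\Delta=S^2-T^2$. Then $\|S-T\|_F^2$ is at most
\[
\text{\rm(a) } d\|\Delta\|;\qquad
\text{\rm(b) } \Tr(\Delta),\text{ if }\Delta\geq0;\qquad
\text{\rm(c) } \frac dB\|\Delta\|^2,\text{ if }S^2\geq BI\text{ with }B>0.
\]
\end{lemma}

\begin{proof}
Let $e$ be a unit eigenvector of $S-T$ with eigenvalue $\theta$. From $\Delta=S(S-T)+(S-T)T$ we obtain
\[
e^T\Delta e=\theta\cdot e^T(S+T)e.
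\]
The last factor is at least $|e^T(S-T)e|=|\theta|$, so $\theta^2\leq|e^T\Delta e|$. In case (c) that factor is also at least $\sqrt B$, so $\theta^2\leq\|\Delta\|^2/B$. Sum over an orthonormal eigenbasis of $S-T$.
\end{proof}

\subsubsection{Proof of the oracle inequality}

Write $\Gamma=\cN(\mu,\Sigma)$, $\hat\Gamma=\cN(\hat\mu,\hat\Sigma)$, $\Gamma_r=\cN(\mu,\Sigma_r)$ and $S=\Sigma^{1/2}$.

\medskip
\noindent{\bf Admissibility.}
Replacing a coupling $(X,Y)$ by the Gaussian vector with the same mean and covariance preserves $\bbE\|X-Y\|^2$. Hence $\tW_2\leq W_2$. Since $\tW_2$ is a pseudometric that agrees with $W_2$ on Gaussians, both~\eqref{eq:resolution} and~\eqref{eq:robust} hold with parameter $(1,0,\tW_2)$.

\medskip
\noindent{\bf Approximation error.}
Take $g\in\cG_d$ and any coupling of $\bbP_X$ and $\bbP_g$. We may write the coupling as $(X,g(Z))$, by drawing $Z$ from its conditional law given $g(Z)$. Regress $X$ on $Z$:
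\[
X=\mu+CZ+R,\qquad C=\bbE[XZ^T],\qquad \bbE R=0,\qquad \bbE[RZ^T]=0.
\]
As $g$ is affine, $\bbE\|R\|^2\leq\bbE\|X-g(Z)\|^2$. Take a polar decomposition $C=TO$, with $T\geq0$ and $O$ orthogonal. Then $S^2-T^2=\bbE[RR^T]\geq0$. The vector $\mu+SOZ$ has law $\Gamma$, so Lemma~\ref{lem:sqrt}(b) gives
\[
W_2^2(\Gamma,\bbP_X)\leq\bbE\|R+(T-S)OZ\|^2=\bbE\|R\|^2+\|S-T\|_F^2\leq2\,\bbE\|R\|^2.
\]
Taking the infimum over couplings and over $g$ yields
\begin{align}\label{eq:sqrt2}
W_2(\Gamma,\bbP_X)\leq\sqrt2\inf_{g\in\cG_d}W_2(\bbP_g,\bbP_X).
\end{align}

\medskip
\noindent{\bf Conclusion.}
Generating two Gaussians from the same $Z$ shows that, for any $m\in\bbR^d$ and $M\geq0$,
\begin{align}\label{eq:sameZ}
W_2(\Gamma,\cN(m,M))\leq\|\mu-m\|+\|S-M^{1/2}\|_F.
\end{align}
With $(m,M)=(\hat\mu,\hat\Sigma)$, parts (a) and (c) of Lemma~\ref{lem:sqrt} give~\eqref{eq:stochastic}.

The law $\Gamma_r$ is generated by a member of $\cG_r$, so the definition of $\tilde g$ gives $W_2(\bbP_{\tilde g},\hat\Gamma)\leq W_2(\Gamma_r,\hat\Gamma)$. Therefore
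\begin{align*}
W_2(\bbP_{\tilde g},\bbP_X)&\leq W_2(\Gamma_r,\hat\Gamma)+W_2(\hat\Gamma,\Gamma)+W_2(\Gamma,\bbP_X)\\
&\leq W_2(\Gamma_r,\Gamma)+2W_2(\hat\Gamma,\Gamma)+W_2(\Gamma,\bbP_X).
\end{align*}
The middle term is $2\tW_2(\hat\bbP_X^n,\bbP_X)$. Bounding the first term by~\eqref{eq:sameZ} and the last by~\eqref{eq:sqrt2} proves~\eqref{eq:oracle}. \qed

\end{document}
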